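# The Threshold for $t$-wise Uniform Solutions of Random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a random $k$-SAT formula with $n$ variables and $rn$ clauses. We ask for which $r$ one can draw a satisfying assignment at random so that every $t$ of the variables are exactly independent fair coins. We prove that, as $k\to\infty$ and uniformly in $1\le t\le k-2$, this stops being possible when $r$ is $(1+o(1))\ln 2$ times the harmonic mean of $2^k$ and $\sum_{j>t}\binom kj$. For large $k$ and $1\le t\le k/2-\sqrt{k\ln k}$ we confine the transition to an interval of length $1+o(1)$. In particular, for large $k$, the center of the cube leaves the convex hull of the satisfying assignments at $r=2^k\ln 2-(k\ln 2)/2+O(1)$.

## 1. Introduction

A random $k$-SAT formula $F_k(n,m)$ is the conjunction of $m$ independent clauses on $n$ Boolean variables. Each clause is the disjunction of $k$ distinct, uniformly chosen variables, each negated with probability $1/2$. We fix $k$ and a density $r>0$, set $m=\lfloor rn\rfloor$, and let $n$ grow. An event holds with high probability (w.h.p.) if its probability tends to 1.

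Achlioptas and Moore [2] found the order of the satisfiability threshold. They showed that up to density $2^{k-1}\ln2-O(1)$ there is w.h.p. a satisfying assignment $\sigma$ whose complement $\bar\sigma$ is also satisfying, that is, a Not All Equal (NAE) solution. They also pointed to a source of correlation among ordinary solutions: these tend to make $Q$, the number of satisfied literal occurrences, larger than $km/2$.

Achlioptas and Peres [3] then counted *balanced* solutions, those with $Q\approx km/2$, and reached density $2^k\ln2-(k+1)(\ln 2)/2-1-o(1)$. They observed that balanced solutions disappear within an additive constant of this bound. The threshold itself is $2^k\ln2-(1+\ln2)/2+o(1)$, by Coja-Oghlan and Panagiotou [12]. Ding, Sly and Sun [13] determined it exactly for large $k$. For every $k\ge3$, Carenini [11] recently proved that it exists, and Achlioptas and Vorobyev [4] identified it.

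A complementary pair, however, certifies something that these later results do not. If we toss a coin to choose between $\sigma$ and $\bar\sigma$, the formula is always satisfied while each variable is a fair coin. Achlioptas and Moore also remarked that, on average over formulas, the overlaps of NAE solutions look like those of points scattered independently in the cube. Truly independent points have a much stronger property. Austrin and Håstad [7] proved that $O(n^t\log n)$ of them w.h.p. support a *$t$-wise uniform* distribution, one under which every $t$ variables are independent fair coins.

Call a formula *$t$-scattered* if its satisfying assignments support a $t$-wise uniform distribution.

**Question.** *Up to what density is $F_k(n,rn)$ $t$-scattered?*

For $t=0$ this is satisfiability. For $t=1$ it asks whether the center of the cube lies in the convex hull of the solutions. In general, by the separating hyperplane theorem, a formula is $t$-scattered exactly when every polynomial of degree at most $t$ is at least its average at some solution. For example, if the formula is 2-scattered, then every graph on the variables has at least half of its edges cut by some solution, even a graph chosen after seeing the formula.

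We write $r_{k,t}\ge r^*$ if $F_k(n,rn)$ is w.h.p. $t$-scattered for all $r<r^*$, and $r_{k,t}\le r^*$ if it is w.h.p. not $t$-scattered for all $r>r^*$. An estimate for $r_{k,t}$ stands for a pair of such bounds. We do not claim that a limiting threshold exists.

The range of interest is $1\le t\le k-2$. No nonempty formula is $k$-scattered, and $t=k-1$ forces each clause to act as a parity constraint. As far as we know, the best earlier lower bound on $r_{k,1}$ is the NAE threshold, about $2^{k-1}\ln 2$. For $t\ge2$ we know of nothing beyond the densities below 1 that parity constraints can give.

Let
$$B=\sum_{j\le t}\binom kj,\qquad N=\sum_{j>t}\binom kj=2^k-B .$$
Our main result answers the question asymptotically over the whole range.

**Theorem 1.** *For all sufficiently large $k$ and all $1\le t\le k-2$,*
$$r_{k,t}=\bigl(1+O(k^{-1/6})\bigr)\,\frac{2\ln 2}{2^{-k}+N^{-1}},$$
*with an absolute implied constant. Also, $N/2\le r_{k,t}\le 5N/2$ for every $k\ge5$ and $2\le t\le k-2$.*

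Thus for large $k$, at the density where complementary pairs vanish, the solutions still support a $\lfloor k/2\rfloor$-wise uniform distribution.

For $t$ up to almost $k/2$ we can be much more precise. Let $D_{k,t}$ be the least relative entropy, with respect to the uniform distribution on all $2^k$ patterns, of a $t$-wise uniform distribution on the $2^k-1$ patterns that satisfy a clause. Entropies are in nats.

**Theorem 2.** *There is an absolute constant $C$ such that for all sufficiently large $k$ and all $1\le t\le k/2-\sqrt{k\ln k}$,*
$$\frac{\ln2}{D_{k,t}}-1-\frac Ck\;\le\; r_{k,t}\;\le\;\frac{\ln 2}{D_{k,t}}\;=\;2^k\ln2-\frac{\ln 2}{2}B+O(B^22^{-k}).$$
*For every $r$ below this lower bound, the largest entropy of a $t$-wise uniform distribution on the satisfying assignments, divided by $n$, converges in probability to $\ln 2-rD_{k,t}$.*

**Corollary 1.** *Let $k$ be sufficiently large and $s_k=2^k\ln2-(k+1)(\ln2)/2$. W.h.p. the convex hull of the satisfying assignments contains the center of the cube if $r<s_k-1-O(1/k)$, and does not if $r>s_k+O(1/k)$.*

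The negative half of the corollary is essentially the observation of Achlioptas and Peres that all solutions eventually lie in the half-space $Q>km/2$. The positive half is new. It says that *no* open half-space through the center captures all solutions more than $1+o(1)$ earlier. So their lower bound marks a change in the geometry of the solution set.

| $t$ | $r_{k,t}$ as $k\to\infty$ |
|---|---|
| $1\le t\le k/10$ | $2^k\ln2-B(\ln2)/2+O(1)$ |
| $\lfloor k/2\rfloor$ | $(2/3+o(1))\,2^k\ln2$ |
| $0.51k\le t\le k-2$ | $(2+o(1))\,N\ln2$ |
| $k-2$ | $(2+o(1))\,k\ln 2$ |

Table 1. Some cases of Theorems 1 and 2.

The main difficulty is that about $n^t$ equations must hold exactly, for a distribution confined to the solutions. We use the second moment method to show that the low-order correlations of a weighted distribution on solutions are determined, up to exponentially small error, by sparse subformulas. We then remove the remaining bias without leaving the solution set.

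Section 2 sets up the second moment method, and Section 3 explains the ideas and their origins. Section 4 reduces the theorems to three lemmata, which are proved in Sections 5 and 6. Section 7 lists open questions.

## 2. The second moment method

### 2.1 Weights

We encode false as $+1$ and true as $-1$. For a function $f$ on a cube, $\langle f\rangle$ is its uniform average. We set $\chi_T(x)=\prod_{j\in T}x_j$ and $\hat f(T)=\langle f\chi_T\rangle$.

For a clause $a$ and an assignment $\sigma$, let $a(\sigma)\in\{\pm1\}^k$ list the values of the literals of $a$. For $f$ on $\{\pm1\}^k$, put $f_a(\sigma)=f(a(\sigma))$. The only falsifying pattern is $\mathbf 1=(1,\dots,1)$, and $\mathrm{OR}$ denotes the indicator of $x\ne\mathbf 1$.

A *$t$-weight* is a function $\psi\ge0$ on $\{\pm1\}^k$ with $\psi(\mathbf 1)=0$, $\langle\psi\rangle=1$, and $\hat\psi(T)=0$ for $1\le|T|\le t$. Let $D(\psi)=\langle\psi\ln\psi\rangle$, so that $D_{k,t}$ is the minimum of $D$ over $t$-weights. An explicit $t$-weight is
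$$\omega_{k,t}=1-\frac1N\sum_{|T|>t}\chi_T .\tag{1}$$
It takes values in $[0,2]$. For $t\le k-2$ it is positive off $\mathbf 1$, since $x_j=-1$ implies $\chi_{[k]}(x)=-\chi_{[k]\setminus\{j\}}(x)$.

Following [3], we give an assignment the weight $W=\prod_a\psi_a$, which vanishes unless the assignment is satisfying. The arguments of [2] and [3] both use 1-weights. Wang, Yin, Yu and Zhang [16] recently used a 3-weight to bound the number of solutions.

### 2.2 Pairs of assignments

It is convenient to compute in the *relaxed model*, where the variables of a clause are drawn with replacement. The probability that no clause repeats a variable tends to $e^{-r\binom k2}>0$, and conditioning on this event gives $F_k(n,m)$. So whatever holds w.h.p. in the relaxed model holds w.h.p. for $F_k(n,m)$.

Let $\sigma,\tau$ have overlap $\rho=n^{-1}\sum_i\sigma_i\tau_i$, and let $(x,y)=(a(\sigma),a(\tau))$ for a relaxed random clause $a$. The pairs $(x_j,y_j)$ are independent, with uniform marginals and $\mathbf E[x_jy_j]=\rho$. Writing $\mathbf E_\rho$ for this law, we have
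$$\Gamma_f(\rho):=\mathbf E_\rho[f(x)f(y)]=\sum_T\hat f(T)^2\rho^{|T|}.\tag{2}$$
For a given weight $\psi$, put $\xi=\Gamma_\psi-1$. With $h$ the binary entropy function, the fraction of pairs having overlap $\rho$ is at most $e^{-nI(\rho)}$, where
$$I(\rho)=\ln2-h\bigl((1-\rho)/2\bigr)\ge\rho^2/2 .$$

**Definition.** A density $r>0$ is *admissible* for $\psi$ if for some $\rho_0\in(0,1]$,
$$r\,\xi(\rho_0)<\rho_0^2/2,\tag{3}$$
$$r\bigl(D(\psi)+\ln\Gamma_{\sqrt\psi}(\rho)\bigr)<I(\rho)\quad\text{for all }\rho\in[\rho_0,1].\tag{4}$$

If $r$ is admissible, so is every smaller density. Condition (3) controls pairs with moderate overlap. Condition (4) controls the remaining pairs once assignments of unusually large weight are discarded, a truncation that also comes from [3].

## 3. Intuition

This section is informal and is not used in the proofs.

### 3.1 The harmonic mean

Under a $t$-wise uniform distribution on solutions, each clause sees a $t$-weight. Each clause therefore costs at least $D_{k,t}$ of the $n\ln2$ available entropy, which suggests the threshold $\ln2/D_{k,t}$.

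The weight (1) has variance $1/N$. Of this, $2^{-k}$ comes from the point $\mathbf 1$, where the weight drops to zero, and this part costs its full value in relative entropy. The rest comes from small fluctuations, which cost half their variance. The total is
$$2^{-k}+\tfrac12(N^{-1}-2^{-k})=\tfrac12(2^{-k}+N^{-1}).$$

### 3.2 Exact uniformity and connections to pseudo-distributions

Small bias is not enough for our purpose. The uniform distribution on $\{\sigma:\sum_i\sigma_i>0\}$ has biases $O(n^{-1/2})$, yet its support lies in an open half-space. Alon, Goldreich and Mansour [6] showed how to make an almost $t$-wise uniform distribution exact, but their correction need not respect a given support.

To get much smaller biases, write $\psi=1+\phi$ and expand $W=\sum_A\prod_{a\in A}\phi_a$ over sets $A$ of clauses. The terms are orthogonal as functions of the random formula. At admissible densities, the sets with $|A|>\varepsilon n$ turn out to have an exponentially small total effect on each Fourier coefficient of $W$. Such expansions go back to Aizenman, Lebowitz and Ruelle [5]. Truncations controlled by a second moment were recently used for approximate counting, in spin glasses by Bencs et al. [10] and in random $k$-SAT by He, Li and Yang [14].

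The truncated sum is familiar from lower bounds for convex relaxations, as a form of pseudo-calibration [8]. For $t\ge2$ it yields the local distributions of Benabbas, Georgiou, Magen and Tulsiani [9] and of Kothari, Mori, O'Donnell and Witmer [15], whose closure argument we borrow in Section 5.3. Those local distributions exist even for unsatisfiable formulas. At admissible densities they are, up to tiny error, the marginals of a true distribution on solutions.

After we change the weights on short cycles, sparse subformulas create no bias when $t\ge2$, and only a small bias when $t=1$. The same expansion shows that any $t$ variables are, often enough, free to take arbitrary values. This gives us room to cancel the remaining bias.

## 4. Groundwork

We start with the upper bound. For a polynomial $p$ on $\{\pm1\}^k$, let
$$\Lambda(p)=\langle p\rangle-\ln\langle e^p\,\mathrm{OR}\rangle .$$

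**Lemma 1.** *Let $\deg p\le t$. W.h.p. every $t$-wise uniform distribution $\nu$ on the satisfying assignments has entropy*
$$\mathrm{Ent}(\nu)\le n\ln2-m\Lambda(p)+\ln n .$$
*In particular, if $\Lambda(p)>0$ then $r_{k,t}\le\ln2/\Lambda(p)$.*

**Proof.** Let $P=\sum_ap_a$, and let $Y$ be the sum of $e^{P(\sigma)}$ over satisfying $\sigma$. By Markov's inequality, w.h.p. $Y\le n\,\mathbf E[Y]=n2^n\langle e^p\,\mathrm{OR}\rangle^m$. By Jensen's inequality, $\mathrm{Ent}(\nu)+\mathbf E_\nu[P]\le\ln Y$. Since $\nu$ is $t$-wise uniform, $\mathbf E_\nu[P]=m\langle p\rangle$. The last claim holds because entropy is nonnegative. ∎

All our lower bounds come from the next lemma.

**Lemma 2.** *Let $k\ge5$ and $1\le t\le k-2$. Let $\psi$ be a $t$-weight that is positive off $\mathbf 1$, and let $r$ be admissible for $\psi$. If $t=1$, assume also that $k\ge26$, $r\le2^k$, and $|\hat\psi(T)|\le2^{2-k}$ for all $T\ne\emptyset$.*

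*Then for every $\delta>0$, w.h.p. the satisfying assignments of $F_k(n,rn)$ support a $t$-wise uniform distribution of entropy at least $n(\ln2-rD(\psi)-\delta)$.*

It remains to choose $\psi$ and $p$. For small $t$ we use the optimal weight.

**Lemma 3.** *Let $k$ be sufficiently large, let $1\le t\le k/2-\sqrt{k\ln k}$, and put $\beta=2^{-k}B$. There is a polynomial $p$ of degree at most $t$ such that $\psi=e^p\,\mathrm{OR}$ is a $t$-weight and*

*(a) $\Lambda(p)=D(\psi)=D_{k,t}=2^{-k}(1+\beta/2+O(\beta^2))$;*

*(b) $|\hat\psi(T)|\le2^{-k}(1+O(\beta))$ for all $T\ne\emptyset$;*

*(c) $\ln2/D_{k,t}-1-C/k$ is admissible for $\psi$, for an absolute constant $C$.*

In this range $\beta\le k^{-2}$, by Hoeffding's inequality. For larger $t$ we use the explicit weight. Let $K=\sum_{|T|\le t}\chi_T$.

**Lemma 4.** *Let $1\le t\le k-2$, $\omega=\omega_{k,t}$ and $p=K/N$.*

*(a) Every $r<N/2$ is admissible for $\omega$, and $\Lambda(p)\ge(3-e)/N$.*

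*(b) If $k$ is sufficiently large and $t\ge k/3$, then $D(\omega)$ and $\Lambda(p)$ are both $\frac12(2^{-k}+N^{-1})(1+O(k^{-1/6}))$, and $(1-k^{-1/2})\ln2/D(\omega)$ is admissible for $\omega$.*

Lemmata 1, 2 and 3 give Theorem 2, and Corollary 1 is the case $B=k+1$.

For $t<k/3$, the first claim of Theorem 1 follows from Theorem 2, because $N=2^k(1-\beta)$. For $t\ge k/3$ it follows from Lemmata 1, 2 and 4(b). The second claim follows from Lemmata 1, 2 and 4(a), because $\ln2/(3-e)<5/2$.

## 5. Proof of Lemma 2

In this section $k,t,r,\psi$ are fixed, constants may depend on them, and $n$ is large. We write $D=D(\psi)$, $\phi=\psi-1$ and $\phi_A=\prod_{a\in A}\phi_a$. A quantity is *negligible* if it is $O(e^{-cn})$ for some $c>0$, uniformly in all sets and assignments involved.

### 5.1 Discarding large subformulas

**Lemma 5.** *For every sufficiently small $\varepsilon>0$ there is $c>0$ such that the following holds w.h.p. For every set $R$ of at most $\sqrt n$ clauses, and every function $g$ of at most $n^{2/3}$ variables,*
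$$\Bigl|\Bigl\langle g\prod_{a\notin R}\psi_a\Bigr\rangle-\sum_{A\cap R=\emptyset,\ |A|\le\varepsilon n}\langle g\,\phi_A\rangle\Bigr|\le e^{-cn}\|g\|_\infty .\tag{5}$$

**Proof.** We work in the relaxed model. Fix a set $R$ of clause indices, let $m'=m-|R|$, and put
$$W=\prod_{a\notin R}\psi_a,\qquad L=\sum_{A\cap R=\emptyset,\ |A|\le\varepsilon n}\phi_A .$$
We will show that $\mathbf E|\hat W(U)-\hat L(U)|$ is negligible for every set $U$ of variables. This suffices, by Markov's inequality and a union bound. Indeed, there are $e^{o(n)}$ pairs $(R,U)$ with $|U|\le n^{2/3}$, and $g$ is a combination of $e^{o(n)}$ such characters $\chi_U$, with coefficients bounded by $\|g\|_\infty$.

*Truncation.* By compactness, choose $\delta>0$ such that (4) still holds with $D+\delta$ in place of $D$. The function $s\mapsto\ln\langle\psi^{1+s}\rangle$ vanishes at $0$ and has derivative $D$ there. So, by continuity at $\rho=0$, there are $s,\kappa,\rho_1>0$ with
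$$\mathbf E_\rho[\psi(x)^{1+s}\psi(y)]\le e^{s(D+\delta)-\kappa}\qquad\text{for }|\rho|\le\rho_1 .$$
Let $W'$ equal $W$ where $W\le e^{m'(D+\delta)}$, and $0$ elsewhere. Then $0\le W-W'\le W^{1+s}e^{-sm'(D+\delta)}$. Hence
$$\mathbf E[(W-W')(\sigma)]\le e^{-\kappa m'},\qquad \mathbf E[(W-W')(\sigma)\,W(\tau)]\le e^{-\kappa m'},\tag{6}$$
where the second bound holds when the overlap satisfies $|\rho|\le\rho_1$. By the first bound and Cauchy–Schwarz, it is enough to show that $\mathbf E[(\widehat{W'}(U)-\hat L(U))^2]$ is negligible.

*Choice of $\varepsilon$.* Let $J=\sum_{\ell\le\varepsilon n}\binom m\ell\|\phi\|_\infty^{2\ell}$. Since $\|\phi\|_\infty\ge1$, we have $\|L\|_\infty\le J$. For all small enough $\varepsilon$, both $Je^{-\kappa m'}$ and $Je^{-n\rho_0^2/2}$ are negligible. Fix such an $\varepsilon$. Then decrease $\rho_1$ so that $\rho_1<\rho_0$ and $2^r\xi(\rho_1)^\varepsilon<1$.

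*The second moment.* By independence of the clauses, $\mathbf E[\phi_A(\sigma)\phi_{A'}(\tau)]$ equals $\xi(\rho)^{|A|}$ if $A=A'$, and $0$ otherwise. Therefore
$$\mathbf E[W(\sigma)L(\tau)]=\mathbf E[L(\sigma)L(\tau)]=G(\rho):=\sum_{\ell\le\varepsilon n}\binom{m'}{\ell}\xi(\rho)^\ell .$$
Replacing $W$ by $W'$ in the first expectation changes it by at most $Je^{-\kappa m'}$. So, with $M(\rho)=\mathbf E[W'(\sigma)W'(\tau)]$,
$$\mathbf E\bigl[(\widehat{W'}(U)-\hat L(U))^2\bigr]\le 2Je^{-\kappa m'}+\sum_\rho e^{-nI(\rho)}\,|M(\rho)-G(\rho)| .$$
The sum has $n+1$ terms. We check that each is negligible.

- If $|\rho|\le\rho_1$, compare both $M$ and $G$ with $\mathbf E[W(\sigma)W(\tau)]=(1+\xi(\rho))^{m'}$. By (6), $M$ differs from it by at most $2e^{-\kappa m'}$. By the binomial theorem, $G$ differs from it by at most $2^{m'}\xi(\rho_1)^{\varepsilon n}$.

- If $\rho_1<|\rho|\le\rho_0$, then $M$ and $|G|$ are at most $e^{rn\xi(|\rho|)}$. Since $t\ge1$, the function $\xi(\rho)/\rho^2$ is nondecreasing on $(0,1]$. So (3) gives
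$$I(\rho)-r\xi(|\rho|)\ge\rho_1^2\bigl(1/2-r\xi(\rho_0)/\rho_0^2\bigr)>0 .$$

- If $|\rho|>\rho_0$, then $e^{-nI(\rho)}|G|\le Je^{-n\rho_0^2/2}$. Also $W'\le e^{m'(D+\delta)/2}\sqrt W$, so $M\le\bigl(e^{D+\delta}\,\Gamma_{\sqrt\psi}(|\rho|)\bigr)^{m'}$. Since $m'=rn-o(n)$, the choice of $\delta$ makes $e^{-nI(\rho)}M$ negligible. ∎

### 5.2 Small subformulas

Let $\mathrm{var}(A)$ be the set of variables occurring in a set $A$ of clauses. Cycles refer to the clause–variable incidence graph. The following standard facts are proved in the Appendix.

**Lemma 6.** *There are $c_0,\varepsilon_0>0$ such that, with $\ell_0=c_0\ln n$, the following hold w.h.p.*

*(i) $|\mathrm{var}(A)|\ge(k-1)|A|$ whenever $|A|\le\ell_0$.*

*(ii) $|\mathrm{var}(A)|\ge(k-1.1)|A|$ whenever $|A|\le\varepsilon_0n$.*

*(iii) The set $R_0$ of clauses lying on a cycle with at most $\ell_0$ clauses has size at most $n^{1/3}$.*

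*(iv) Every variable lies in at most $\Delta=\lceil2\ln n/\ln\ln n\rceil$ clauses.*

Fix $\varepsilon\le\min\{\varepsilon_0/2,\ 2^{-k-1}/k\}$ small enough for Lemma 5. We work on the events of Lemmata 5 and 6.

Give each clause $a$ its own weight $w^a$, equal to $\omega_{k,\max(t,3)}$ if $a\in R_0$ and to $\psi$ otherwise. Let
$$\widetilde W(\sigma)=\prod_aw^a(a(\sigma)),$$
and let $\gamma\in(0,1]$ be a lower bound for both weights off $\mathbf 1$.

A *diagram* $H$ is a nonempty set of clauses, with a nonempty set $T_a\subseteq[k]$ of positions chosen in each. Its *boundary* $\partial H$ is the set of variables that occupy an odd number of chosen positions. Its *sign* $\mathrm{sgn}(H)$ is the product of the signs of the literals in the chosen positions.

Let $|S|\le t$. Apply (5) with $R=R_0$ and $g(\sigma)=\chi_S(\sigma)\prod_{a\in R}w^a(a(\sigma))$, and expand every factor in characters. Up to a negligible error,
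$$\langle\chi_S\widetilde W\rangle=1_{S=\emptyset}+X_S,\qquad X_S=\sum_H\mathrm{sgn}(H)\prod_{a\in H}\widehat{w^a}(T_a).\tag{7}$$
The sum is over diagrams with $\partial H=S$ and at most $\varepsilon n$ clauses outside $R$. These have at most $2\varepsilon n\le\varepsilon_0n$ clauses in all.

Only *live* diagrams contribute to (7): those with $|T_a|\ge t+1$ for every $a$, and $|T_a|\ge4$ for $a\in R_0$.

**Claim.** *A live diagram with $|\partial H|\le t$ has more than $\ell_0$ clauses. If $t\ge2$, it has more than $\varepsilon_0n$ clauses.*

**Proof.** Let $A$ be its set of clauses, $\ell=|A|$, and $u=\sum_a|T_a|$. The chosen positions hold at most $(u+t)/2$ distinct variables, so
$$|\mathrm{var}(A)|\le k\ell-(u-t)/2 .\tag{8}$$
Since $u-t\ge(t+1)\ell-t\ge2\ell-1$, we get $|\mathrm{var}(A)|\le(k-1)\ell$. The incidence graph of $A$ thus has $k\ell$ edges and at most $k\ell$ vertices, so it contains a cycle.

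If $\ell\le\ell_0$, then at least two clauses of $A$ lie in $R_0$. Hence
$$u-t\ge2\max(t+1,4)+2(\ell-2)-t\ge2\ell+1,$$
and (8) contradicts (i).

If $t\ge2$, then $u\ge3\ell$, and (8) gives $|\mathrm{var}(A)|\le(k-1.5)\ell+t/2$. For $\ell_0<\ell\le\varepsilon_0n$ this contradicts (ii). ∎

We will see in both cases below that $\langle\widetilde W\rangle=1+o(1)$. Let $\mu$ be the probability distribution proportional to $\widetilde W$. It is supported on satisfying assignments. For $1\le|S|\le t$, define
$$\mu_S(\sigma)=\min\{\mu(\tau):\tau\text{ agrees with }\sigma\text{ outside }S\},\qquad z_S=\sum_\sigma\mu_S(\sigma).$$
Thus $\mu_S$ is the largest function below $\mu$ that does not depend on the variables in $S$.

### 5.3 The case $t\ge2$

By the Claim, every $X_S$ in (7) is zero. So $\langle\widetilde W\rangle-1$ is negligible, and so is $\mathbf E_\mu[\chi_S]$ for $1\le|S|\le t$.

*A lower bound on $z_S$.* Fix $S$. Let $R$ consist of $R_0$ and all clauses meeting $S$, and let $U=\mathrm{var}(R)$. Both sets have size $O(n^{1/3})$. Let $g$ be the indicator that every clause of $R$ has a true literal on a variable outside $S$.

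The function $g\prod_{a\notin R}\psi_a$ does not depend on the variables in $S$, and is at most $\gamma^{-|R|}\widetilde W$. Therefore
$$z_S\ge\tfrac12\gamma^{|R|}\Bigl\langle g\prod_{a\notin R}\psi_a\Bigr\rangle .\tag{9}$$

Call a set $A$ of clauses, disjoint from $R$, *tied* if each of its clauses has at least three variables that lie in $U$ or in another clause of $A$. If $A$ is not tied, then $\langle g\phi_A\rangle=0$. To see this, average over the remaining variables of an offending clause and recall that $\hat\phi(T)=0$ for $|T|\le2$.

If $A$ is tied, then $|\mathrm{var}(A)|\le|U|+(k-1.5)|A|$, as one sees by dividing each variable outside $U$ equally among its clauses in $A$. By (ii), a tied set of size at most $\varepsilon n$ therefore has size at most $2.5|U|$. The union of two such sets is tied and has size at most $5|U|\le\varepsilon n$. So one of them, $A^*$, contains all the others, and the sum in (5) equals
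$$\sum_{A\subseteq A^*}\langle g\phi_A\rangle=\Bigl\langle g\prod_{a\in A^*}\psi_a\Bigr\rangle .\tag{10}$$

Any $j$ clauses of $R\cup A^*$ contain at least $j$ variables outside $S$. This is clear for $j=1$. For $j\ge2$ it follows from (ii), since $(k-1.1)j-(k-2)\ge j$. By Hall's theorem we can choose one literal in each of these clauses, all on distinct variables outside $S$.

When all the chosen literals are true, $g=1$ and every factor $\psi_a$ in (10) is at least $\gamma$. So (10) is at least $(\gamma/2)^{|R|+|A^*|}$. By (5) and (9),
$$z_S\ge e^{-O(n^{1/3})}\quad\text{uniformly in }S .$$

*The correction.* We look for $\nu$ of the form
$$\nu=\mu+\sum_{1\le|S|\le t}b_S\,\chi_S\,\mu_S/z_S .$$
Let $\theta_{S,T}=\sum_\sigma\chi_T(\sigma)\chi_S(\sigma)\mu_S(\sigma)/z_S$. Then $|\theta_{S,T}|\le1$ and $\theta_{S,S}=1$. Moreover $\theta_{S,T}=0$ unless $S\subseteq T$, because the summand is odd in any variable of $S\setminus T$.

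Taking $T=\emptyset$ shows that $\nu$ has total mass 1. The conditions for $t$-wise uniformity are
$$b_T=-\mathbf E_\mu[\chi_T]-\sum_{\emptyset\ne S\subsetneq T}b_S\,\theta_{S,T},\qquad1\le|T|\le t .$$
These define $b_T$ recursively, and every $b_T$ is negligible since $t$ is fixed. As $\mu_S\le\mu$, we have
$$|\nu-\mu|\le\mu\sum_S|b_S|/z_S=o(1)\,\mu$$
pointwise. So $\nu$ is nonnegative, and it is a $t$-wise uniform distribution on satisfying assignments.

### 5.4 The case $t=1$

Now long cycles do contribute to (7), and we bound them using the random signs.

For a variable $i$, define $W^{(i)}$ as we defined $\widetilde W$, except that each clause containing $i$ receives the weight $\omega_{k-1,3}$ of its other $k-1$ literals. Let $R$ consist of $R_0$ and these clauses. The derivation of (7) gives $\langle W^{(i)}\rangle=1+Y_i$ up to a negligible error, where $Y_i$ is the corresponding sum over live diagrams with empty boundary.

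All nonconstant Fourier coefficients of all the weights in use are at most $b=2^{2-k}$ in absolute value. Put
$$\Xi=\sum_H\ell(H)\,b^{2\ell(H)},$$
where $\ell(H)$ is the number of clauses of $H$. The sum is over diagrams with $|\partial H|\le1$, all $|T_a|\ge2$, and $\ell_0<\ell(H)\le2\varepsilon n$.

Condition only on the variables of all the clauses. These determine $\Xi$, the weights, and the event of Lemma 6. The signs of distinct diagrams are then orthonormal random variables. A diagram can contribute to $Y_i-X_\emptyset$ only if one of its clauses contains $i$, which happens for at most $k\ell(H)$ values of $i$. So, on the event of Lemma 6, the Claim gives
$$\mathbf E_{\rm signs}\Bigl[X_\emptyset^2+\sum_iX_{\{i\}}^2+\sum_i(Y_i-X_\emptyset)^2\Bigr]\le5k\,\Xi .\tag{11}$$

We bound $\mathbf E[\Xi]$ in the relaxed model. Fix $\ell$ clauses and sets $T_a$ with $u$ positions in all, and let $v=k\ell/n\le2^{-k}$. If $|\partial H|\le1$, then the chosen positions contain $\lfloor u/2\rfloor$ disjoint pairs, each pair holding a single variable. There are at most $u^{\lfloor u/2\rfloor}$ ways to choose these pairs. So this event has probability at most
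$$v^{\lfloor u/2\rfloor}\le\prod_av^{\lfloor|T_a|/2\rfloor}.$$
Since $\sum_{j\ge2}\binom kjv^{\lfloor j/2\rfloor}\le k^3v$, we obtain
$$\mathbf E[\Xi]\le\sum_{\ell>\ell_0}\ell\Bigl(\frac{ern}{\ell}\Bigr)^\ell\Bigl(\frac{b^2k^4\ell}{n}\Bigr)^\ell\le\sum_{\ell>\ell_0}\ell\,(16ek^42^{-k})^\ell=n^{-\Omega(1)} .$$
Here we used $r\le2^k$, and $16ek^42^{-k}<1/2$ for $k\ge26$.

Apply Markov's inequality first to $\Xi$ and then in (11). W.h.p., for all $i$ simultaneously,
$$\langle\widetilde W\rangle=1+o(1),\qquad\langle W^{(i)}\rangle=1+o(1),\qquad |d_i|\le n^{-\Omega(1)},$$
where $d_i=\mathbf E_\mu[\sigma_i]$. The function $W^{(i)}$ does not depend on $\sigma_i$, and $\widetilde W\ge(\gamma/2)^\Delta W^{(i)}$. Hence $z_{\{i\}}\ge n^{-o(1)}$.

*The correction.* Call $i$ *free* in a satisfying assignment if flipping it keeps the formula satisfied. For $d_i\ne0$, let $y_i$ be the $\mu$-probability that $i$ is free and $\sigma_i$ has the sign of $d_i$. Then $y_i\ge z_{\{i\}}/2$.

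Color the variables greedily with $k\Delta$ colors so that no clause repeats a color. Draw $\sigma$ from $\mu$, and independently draw a uniformly random color. Consider each variable $i$ of that color which is free in $\sigma$ and has the sign of $d_i$. Flip it with probability $k\Delta|d_i|/(2y_i)$, which is less than 1. Let $\nu$ be the law of the result.

Each clause contains at most one flipped variable, and that variable was free, so the result is satisfying. Variable $i$ is flipped with total probability $|d_i|/2$, always away from the sign of $d_i$. Hence $\mathbf E_\nu[\sigma_i]=0$ for every $i$.

### 5.5 Entropy

Let $W=\prod_a\psi_a$ and fix $\delta>0$. The first bound in (6) holds for every $\delta>0$, with a suitable $\kappa>0$. Also $\widetilde W\le(2/\gamma)^{|R_0|}W=e^{o(n)}W$. By Markov's inequality, w.h.p. all but $o(1)$ of the mass of $\mu$ lies on assignments with
$$\mu(\sigma)\le2^{-n}e^{m(D+\delta)+o(n)}.$$
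Thus $\mathrm{Ent}(\mu)\ge n(\ln2-rD-r\delta)-o(n)$.

In both cases above, $\mu$ and $\nu$ can be coupled so that each variable differs with probability $o(1)$, uniformly. Hence $\mathrm{Ent}(\nu)\ge\mathrm{Ent}(\mu)-o(n)$. Since $\delta$ is arbitrary, Lemma 2 follows. ∎

## 6. Proofs of Lemmata 3 and 4

In this section all implied constants are absolute.

**Proof of Lemma 3.** Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $t$. Let $\|f\|_*=\sum_T|\hat f(T)|$. This norm is submultiplicative, dominates $\|f\|_\infty$, and is not increased by $\Pi$.

We look for $p$ of degree at most $t$ satisfying
$$p=2^{-k}e^{p(\mathbf 1)}K-\Pi q,\qquad\text{where }q=e^p-1-p .\tag{12}$$
If $\|p\|_*\le2\beta$, the right side has norm at most $\beta e^{2\beta}+(e^{2\beta}-1-2\beta)\le2\beta$. By Brouwer's theorem, (12) has a solution with $\|p\|_*\le2\beta$.

Since $1-\mathrm{OR}=2^{-k}\sum_T\chi_T$, the function $\psi=e^p\,\mathrm{OR}$ satisfies
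$$\psi=1+p+q-2^{-k}e^{p(\mathbf 1)}\sum_T\chi_T .\tag{13}$$
By (12) we get $\Pi\psi=1$, so $\psi$ is a $t$-weight. In particular $\Lambda(p)=\langle p\rangle$. Any $t$-weight $\psi'$ has
$$D(\psi')=\langle\psi'\ln(\psi'/\psi)\rangle+\langle p\rangle\ge\langle p\rangle,$$
with equality when $\psi'=\psi$. Thus $\Lambda(p)=D(\psi)=D_{k,t}$.

Next, $0\le q\le p^2\le2\beta|p|$, so $\|\Pi q\|_2\le2\beta\|p\|_2$. Also $\|2^{-k}K\|_2^2=\beta2^{-k}$. Taking $L^2$ norms in (12) gives $\langle p^2\rangle=\beta2^{-k}(1+O(\beta))$, and hence
$$\langle q\rangle=\tfrac12\beta2^{-k}(1+O(\beta)).$$
Evaluating (12) at $\mathbf 1$ gives $p(\mathbf 1)=\beta+O(\beta^2)$, because $\|q\|_*=O(\beta^2)$. Averaging (12) now gives
$$\langle p\rangle=2^{-k}e^{p(\mathbf 1)}-\langle q\rangle=2^{-k}\bigl(1+\beta/2+O(\beta^2)\bigr),$$
which proves (a). Part (b) follows from (13) and $|\hat q(T)|\le\langle q\rangle$.

For (c), let $r=\ln2/D_{k,t}-1-C/k$ and $\rho_0=1-2/k$. By (a), $D_{k,t}\ge2^{-k}$ and $r\le2^k\ln2$. By (b),
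$$r\xi(\rho_0)\le(1+O(\beta))\,r\,4^{-k}(1+\rho_0)^k\le(1+O(\beta))\frac{\ln2}{e},$$
which gives (3) for large $k$.

To prove (4), write $\rho=1-2\alpha$ with $0\le\alpha\le1/k$. Keeping only the pairs in which exactly one of $x,y$ equals $\mathbf 1$, we get
$$1-\Gamma_{\sqrt\psi}(\rho)=\tfrac12\mathbf E_\rho\Bigl[\bigl(\sqrt{\psi(x)}-\sqrt{\psi(y)}\bigr)^2\Bigr]\ge2^{-k}e^{-2\beta}\bigl(1-(1-\alpha)^k\bigr).$$
Let $\lambda=r2^{-k}e^{-2\beta}$, so that $\lambda=\ln2-O(k^{-2})$ once $k\ge C$. We have $\ln\Gamma\le\Gamma-1$ and $rD_{k,t}\le\ln2-(1+C/k)2^{-k}$. It therefore suffices to show that
$$h(\alpha)-\lambda\bigl(1-(1-\alpha)^k\bigr)<(1+C/k)\,2^{-k}.\tag{14}$$
We use the inequality $1-(1-\alpha)^k\ge k\alpha(1-k\alpha/2)$.

If $k^{-3}\le\alpha\le1/k$, then $h(\alpha)\le\alpha(1+3\ln k)<\lambda k\alpha/2$, so the left side of (14) is negative.

If $\alpha\le k^{-3}$, put $\lambda'=\lambda k(1-k^{-2})=k\ln2-O(1/k)$. The left side of (14) is at most
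$$h(\alpha)-\lambda'\alpha\le\ln(1+e^{-\lambda'})\le2^{-k}(1+O(1/k)).$$
So (14) holds for a large enough absolute constant $C$. ∎

**Proof of Lemma 4.** Let $\phi=\omega-1$. Then $|\phi|\le1$, $\phi(\mathbf 1)=-1$ and $\langle\phi^2\rangle=1/N$. Off $\mathbf 1$ we have $\sum_T\chi_T=0$, so $\phi=p$ there. Also $\langle p\rangle=1/N$.

(a) Take $\rho_0=1$. Then $\xi(1)=1/N$, $\Gamma_{\sqrt\omega}(1)=1$, and $D(\omega)\le\langle\omega\phi\rangle=1/N$. So (3) and (4) hold for $r<N/2$. From $e^\phi\le1+\phi+(e-2)\phi^2$ we get $\langle e^p\,\mathrm{OR}\rangle\le1+(e-2)/N$. Hence $\Lambda(p)\ge(3-e)/N$.

(b) The main step is the estimate
$$\eta:=\langle|\phi|^3\,\mathrm{OR}\rangle=O(k^{-1/6})/N .\tag{15}$$

Suppose first that $t\le k/2+k^{3/4}$. If $x_i=-1$, then the terms $T$ and $T\cup\{i\}$ of $K(x)$ cancel whenever $i\notin T$ and $|T|<t$. This leaves $|K(x)|\le\binom{k-1}{t}\le\binom k{t+1}$. For $j\le k/2+2k^{3/4}$ we have $\binom k{j+1}\ge(1-O(k^{-1/4}))\binom kj$. So each of the first $\lfloor k^{1/4}\rfloor$ terms of $N$ is at least a constant times $\binom k{t+1}$. Hence $|\phi|=O(k^{-1/4})$ off $\mathbf 1$, and (15) follows.

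Suppose now that $t>k/2+k^{3/4}$. Put $j=k-1-t\ge1$ and $\theta=1-2j/k\ge2k^{-1/4}$. Let $S_1,S_2,S_3$ be independent and uniform among the $N$ subsets of $[k]$ of size at most $j$. Let $Z$ be the size of their symmetric difference. Expanding (1) and passing to complements gives $\langle\phi^4\rangle=\Pr[Z\le j]/N$. By Cauchy–Schwarz,
$$\eta\le\Pr[Z\le j]^{1/2}/N,$$
so it suffices to show that $\Pr[Z\le j]=O(k^{-1/3})$.

For $i\le j$ we have $\binom k{i-1}/\binom ki\le j/(k-j+1)$. Summing a geometric series gives $\mathbf E[j-|S_1|]\le j/(\theta k)$.

If $j<k^{1/3}$, then with probability $1-O(j^2/k)$ the three sets are disjoint and have size $j$. In that case $Z=3j>j$, as required.

If $j\ge k^{1/3}$, enlarge each set independently to a uniformly random set of size $j$. Let $Z'$ be the size of the new symmetric difference. Then
$$\mathbf E|Z-Z'|\le\frac{3j}{\theta k},\qquad\mathbf E[Z']=\frac k2(1-\theta^3)\ge j+j\theta .$$
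Exposing the $3j$ elements one at a time gives a martingale for $Z'$. Its increments are at most 2, because two choices of the next element can be coupled by a transposition. So $\mathrm{Var}(Z')\le12j$. Chebyshev's and Markov's inequalities, each applied at deviation $j\theta/2$, give
$$\Pr[Z\le j]\le\frac{48}{j\theta^2}+\frac{6}{k\theta^2}=O(k^{-1/3}).$$
For the last step, note that $\theta\ge1/2$ if $j\le k/4$, and $j\theta^2\ge k^{1/2}$ otherwise. This proves (15).

Let $V=\langle\phi^2\,\mathrm{OR}\rangle=N^{-1}-2^{-k}$. Taylor expansion on $[-1,1]$ gives
$$D(\omega)=\langle\omega\ln\omega-\phi\rangle=2^{-k}+V/2+O(\eta),$$
$$\Lambda(p)=N^{-1}-\ln\bigl(1+V/2+O(\eta)\bigr).$$
By (15) and $N>k$, both are $\frac12(2^{-k}+N^{-1})(1+O(k^{-1/6}))$.

Finally, let $r=(1-k^{-1/2})\ln2/D(\omega)$ and $\rho_0=1-9/k$. For large $k$ we have $r\le3N$, so
$$r\xi(\rho_0)\le3\rho_0^{k/3}\le3e^{-3}<\rho_0^2/2 .$$
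For $\rho\ge\rho_0$ we have $\Gamma_{\sqrt\omega}(\rho)\le1$ and $I(\rho)\ge\ln2-O(k^{-1}\ln k)>rD(\omega)$. So $r$ is admissible. ∎

## 7. Conclusions

For large $k$ and $1\le t\le k-2$, the solutions of a random $k$-SAT formula support a $t$-wise uniform distribution almost until the entropy this costs the clauses reaches $n\ln 2$. For $t\le k/2-\sqrt{k\ln k}$, the gap between our bounds is $1+o(1)$.

Three questions remain open.

1. Does a limiting threshold $r_{k,t}$ exist, and where does it lie in the interval of Theorem 2?
2. A complementary pair certifies that a formula is 1-scattered. How many solutions are needed to surround the center of the cube as $r$ grows from the NAE threshold to $r_{k,1}$?
3. Up to what density can a $t$-wise uniform distribution on solutions be sampled in polynomial time? Our proof gives no algorithm, and for small $t$ it extends far into the shattered phase of [1].

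## Appendix. Proof of Lemma 6

We work in the relaxed model. Reveal the $k\ell$ variables of $\ell$ given clauses one at a time. Each repeats an earlier one with conditional probability at most $k\ell/n$. So the expected number of sets of $\ell$ clauses having at most $k\ell-j$ distinct variables is at most
$$\binom m\ell2^{k\ell}\Bigl(\frac{k\ell}n\Bigr)^j\le C_0^\ell\Bigl(\frac{k\ell}{n}\Bigr)^{j-\ell},\qquad C_0=2+erk2^k .$$
Choose $c_0$ so that $C_0^{\ell_0}=n^{1/4}$, and $\varepsilon_0$ so that $C_0(k\varepsilon_0)^{0.1}=1/2$.

For (i), take $j=\ell+1$ and sum over $\ell\le\ell_0$. The total is $n^{-3/4+o(1)}$.

For (ii), the sets with $\ell\le\ell_0$ are covered by (i). For the others take $j=\lceil1.1\ell\rceil$. The total is at most $\sum_{\ell>\ell_0}2^{-\ell}=o(1)$.

For (iii), the $\ell$ clauses of a cycle contain at most $k\ell-\ell$ variables. Taking $j=\ell$ gives $\mathbf E|R_0|\le\ell_0^2n^{1/4}$, and Markov's inequality applies.

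For (iv), a given variable occurs at least $\Delta$ times with probability at most $(ekr/\Delta)^\Delta=n^{-2+o(1)}$. A union bound over the variables completes the proof. ∎
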